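# Viscous debonding and the loss of scalability of SMALBE-M in hybrid domain decomposition for two membranes in contact

Claude

*Autonomous unpublished manuscript*

**Abstract** The hybrid TFETI-DP method reduces a boundary variational inequality to a well-conditioned quadratic programming problem. The augmented Lagrangian algorithm SMALBE-M makes the residuals of this problem small in a number of steps independent of the number of clusters. We ask which displacement it has computed by then. We answer this for the coercive and semicoercive two-membrane model problems with any inner solver. We assume a zero initial multiplier, bounded precision parameters, and a constant penalty $\varrho$ at least of the order of the norm of the dual operator. Let $h$ be the grid step. As $\varrho h\to0$, the outer iterates follow a parabolic variational inequality in which the membranes start bonded and come apart against a viscous resistance. If the load separates the membranes, this gives the exact asymptotics of the number of outer iterations needed for a prescribed energy error. When $\varrho$ and the number of nodes per cluster are bounded, that number grows like the square root of the number of clusters. In the same regime, the usual stopping test has a threshold. For tolerances $\varepsilon\to0$, the output converges to the contact solution if $\varepsilon\ll h^{1/2}$, and to the solution of the linear problem for bonded membranes if $\varepsilon\gg h^{1/2}$.

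**Keywords** Domain decomposition · Variational inequality · Scalability · Augmented Lagrangian · Hybrid TFETI-DP

**Mathematics Subject Classification (2010)** 65K15 · 65N55 · 90C20

## 1 Introduction

The FETI method is scalable for linear elliptic problems because its dual operator is well conditioned on the subspace defined by the natural coarse grid, as shown by Farhat, Mandel, and Roux [16]. Dostál, Gomes, and Santos [8] carried this construction over to variational inequalities. They kept the bounds on the contact forces in an inner loop and enforced the coarse equality constraints by augmented Lagrangians. Dostál [5] then bounded the cost of a semi-monotonic variant, SMALBE, in terms of the spectrum of the Hessian. That result underlies the theory of scalable FETI algorithms for contact problems [9, 11].

Dostál, Horák, Kružík, Brzobohatý, and Vlach [10] extended the theory to H-TFETI-DP (hybrid total FETI dual-primal), where the subdomains are joined into clusters following Klawonn and Rheinbach [17]. Their Theorem 3 states that, for clusters with a bounded number of nodes, SMALBE-M reaches a prescribed relative residual in $O(1)$ matrix–vector multiplications. Their Tables 1 and 2 show a regularity that this theorem does not suggest. The runs with 512, 2048, 1058, 2048, and 4032 clusters took 25, 52, 36, 50, and 70 outer iterations. Each count lies between 1.10 and 1.15 times the square root of the number of clusters.

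This leads us to ask *what the outer loop computes when the number of clusters tends to infinity*. For a fixed problem, linear convergence of augmented Lagrangians was studied in [6, 7] and by Delbos and Gilbert [4]. The rates depend on the position of the equality constraints relative to the faces defined by the bounds. Dostál and Vlach [12] proposed to accelerate the loop by adaptive orthogonalization. We know of no earlier result that determines how the outer iterates or their number depend on the decomposition.

Here, we answer the question for the model problems of [10] with a general load. The algorithm starts from the zero multiplier, as in [10], and its parameters satisfy (4.4) below. The inner solver is arbitrary.

1. In the regime of [10, Theorem 3], if $h\le\varepsilon^4$, the stopping test with tolerance $\varepsilon\le1$ accepts a displacement within $C\varepsilon^{1/2}$ in energy of the solution of a *linear* problem, in which the membranes are bonded along the whole contact edge (Theorem 1).
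2. As $\varrho h\to0$, the outer loop becomes a time-stepping scheme for viscous debonding, with an explicit step $\tau$ between $\varrho h$ and $2\varrho h$. The error estimate is uniform in time (Theorem 2).
3. If the load separates the membranes, a fixed, sufficiently small energy error $\delta$ is first reached after $(T(\delta)+o(1))/\tau$ outer iterations as $\tau\to0$. Moreover, $T(\delta)\sim\nu^{-1}\ln(1/\delta)$ as $\delta\to0$, where $\nu$ is the least Steklov eigenvalue of the set on which the gap is open (Theorem 3).

Thus the $O(1)$ bound of [10] is correct for residuals, but for separating loads it has no counterpart for the error. The proof starts from Rockafellar's interpretation of augmented Lagrangians as a proximal method [18]. It also uses the energy technique for implicit time stepping and Falk's treatment of the obstacle [15]. The new point is that the coarse grid projector makes the proximal metric asymptotically equal to the $L^2$ metric of the gap, with the large weight $1/\tau$.

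We write $\|\cdot\|$ for the Euclidean norm, and $(\cdot,\cdot)$ and $\|\cdot\|_\Gamma$ for the scalar product and norm of $L^2(\Gamma)$, where $\Gamma$ is the contact edge. Finite element functions are identified with their coordinate vectors, and $\varphi^\pm=\max\{\pm\varphi,0\}$. Positive constants $c,C$ depend only on the load and on the numbers $\beta,C_0$ of Section 4.

## 2 Model problem

The membranes occupy $\Omega^1=(0,1)^2$ and $\Omega^2=(1,2)\times(0,1)$. We identify their common edge $\Gamma$ with $[0,1]$. The left membrane is fixed at $x_1=0$. The right one is fixed at $x_1=2$ in the *coercive* variant and is free in the *semicoercive* variant. Let $V\subset H^1(\Omega^1)\times H^1(\Omega^2)$ be the corresponding space, and put

$$a(u,v)=\sum_{i=1}^2\int_{\Omega^i}\nabla u\cdot\nabla v,\qquad |v|_a=a(v,v)^{1/2},\qquad \ell(v)=\sum_{i=1}^2\int_{\Omega^i}fv .$$

We assume that $f\in L^2$ and, in the semicoercive variant, that $\int_{\Omega^2}f<0$. The *gap* is $[v]=v^2-v^1$ on $\Gamma$. The contact solution $\hat u$ is the unique solution of

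$$\min\ q(v)=\tfrac12a(v,v)-\ell(v)\quad\text{subject to}\quad v\in\mathcal K=\{v\in V:[v]\ge0\}.\tag{2.1}$$

The *bonded solution* $u_b$ minimizes $q$ on $V_0=\{v\in V:[v]=0\}$. It solves the Poisson equation on $(0,2)\times(0,1)$ and belongs to $H^2$ by reflection. With $\sigma=\partial u_b/\partial x_1$ on $\Gamma$, Green's formula gives

$$\ell(v)-a(u_b,v)=(\sigma,[v]),\qquad v\in V.\tag{2.2}$$

Hence $\hat u=u_b$ if and only if $\sigma\le0$. We say that the load *separates the membranes* if $\sigma^+\ne0$.

## 3 H-TFETI-DP problem

We use the construction of [10, Sections 3–7] and omit the tildes on the matrices. The membranes are cut into square subdomains of side $H_s$, which carry matching linear elements on a regular grid of step $h$. Groups of $m\times m$ subdomains are joined by edge averages into $2/H_c^2$ clusters of side $H_c=mH_s$. The case $m=1$ is TFETI.

The partially assembled space has a basis that is orthonormal with respect to the nodal values. In this basis, let $K$ be the stiffness matrix and $\mathbf f$ the load vector. We extend $a$ and $\ell$ by $a(u,v)=u^TKv$ and $\ell(v)=\mathbf f^Tv$. The columns of $R$ form a basis of $\operatorname{Ker}K$, which consists of the functions constant on each cluster.

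The constraint matrix $B$ has two blocks. The block $B_E$ enforces continuity inside the membranes and the Dirichlet conditions, so its kernel is the conforming space $V_h\subset V$. The block $B_I$ has one row for each node of $\Gamma$. This row evaluates $(v_i-v_j)/\sqrt2$ where two subdomains meet and $(v_i+v_j-v_k-v_l)/2$ where four meet, with the plus signs on the left membrane. Thus

$$\mathcal K_h=\mathcal K\cap V_h=\{v:B_Ev=0,\ B_Iv\le0\}.$$

The normalization [10, (7.1)] and Gershgorin's theorem for the subdomain matrices give

$$BB^T=I,\qquad\|K\|\le8.\tag{3.1}$$

Let $K^+$ be symmetric with $KK^+K=K$ and $K^+KK^+=K^+$. The matrix $BR$ has full column rank. We write the equilibrium condition $R^T(\mathbf f-B^T\lambda)=0$ as $G\lambda=\mathbf e$, where $GG^T=I$, and put

$$F=BK^+B^T,\qquad Q=G^TG,\qquad P=I-Q.$$

The dual problem is

$$\min\ \theta(\lambda)=\tfrac12\lambda^TF\lambda-\lambda^TBK^+\mathbf f\quad\text{subject to}\quad\lambda_I\ge0,\quad G\lambda=\mathbf e.\tag{3.2}$$

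Let $\hat\lambda$ be its solution and $\hat u_h$ the minimizer of $q$ on $\mathcal K_h$. Without the bounds, (3.2) is dual to the discrete bonded problem. Its primal and dual solutions satisfy

$$Ku_{b,h}+B^T\lambda_b=\mathbf f,\qquad Bu_{b,h}=0,\qquad|u_{b,h}-u_b|_a\le Ch.\tag{3.3}$$

As in [10], let $\tilde\lambda$ be the feasible vector of (3.2) with the least norm. We define

$$\mathbf b=PBK^+(\mathbf f-B^T\tilde\lambda),\qquad\Delta=\theta(\hat\lambda)-\theta(\lambda_b),\qquad\chi=\|(\lambda_{b,I})^-\|.$$

The vector $\mathbf b$ is the right-hand side used in the stopping test, and $\chi$ measures the tensile forces in the bond.

**Lemma 1** *For all $\lambda$ and $v$,*

$$|B^T\lambda|_a\le3\|\lambda\|,\qquad\lambda^TPFP\lambda\ge\tfrac18\|P\lambda\|^2,\qquad\|PBv\|\le\|F\|^{1/2}|v|_a.\tag{3.4}$$

*Proof* The first two bounds follow from (3.1) and $B^TP\lambda\in\operatorname{Im}K$. For $\lambda=PBv$, the same inclusion gives $\|\lambda\|^2=a(K^+B^T\lambda,v)\le(\lambda^TF\lambda)^{1/2}|v|_a$. □

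**Lemma 2** *We have $\|\mathbf b\|\le C(1+\|F\|)$, $\Delta\le\min\{C,4\|\mathbf b\|^2\}$, and $\chi\le Ch^{1/2}$.*

*Proof* Since $\mathcal K_h\subset\mathcal K$ is a cone, $|\hat u_h|_a^2=-2q(\hat u_h)\le-2q(\hat u)$. Hence $\|\tilde\lambda\|\le\|\hat\lambda\|=\|\mathbf f-K\hat u_h\|\le C$. The first bound follows from $\mathbf b=PB\hat u_h+PF(\hat\lambda-\tilde\lambda)$.

By duality, $\Delta=q(u_{b,h})-q(\hat u_h)\le-q(\hat u)$. Moreover, $P\nabla\theta(\tilde\lambda)=-\mathbf b$, so (3.4) gives $\Delta\le\theta(\tilde\lambda)-\theta(\lambda_b)\le4\|\mathbf b\|^2$.

Finally, let $\lambda_E=0$ and $v=B^T\lambda$. Then $v\in V_h$ and $\|[v]\|_\Gamma\le Ch^{1/2}\|\lambda\|$. By (2.2) and (3.3),

$$\lambda_b^T\lambda=\ell(v)-a(u_{b,h},v)=(\sigma,[v])+a(u_b-u_{b,h},v)\le Ch^{1/2}\|\lambda\|.$$

Thus $\chi\le\|\lambda_{b,I}\|\le Ch^{1/2}$. □

## 4 SMALBE-M

### 4.1 The algorithm

In [10], the unknown is $\lambda-\tilde\lambda$. We undo this shift. Up to an additive constant, the augmented Lagrangian is then

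$$L(\lambda,\mu)=\theta\big(\lambda-G^T(G\lambda-\mathbf e)\big)+\mu^T(G\lambda-\mathbf e)+\tfrac\varrho2\|G\lambda-\mathbf e\|^2,$$

and its Hessian is $\mathbf H_\varrho=PFP+\varrho Q$. For an iterate $(\lambda^k,\mu^k)$ we write

$$L_k=L(\lambda^k,\mu^k),\qquad\mathbf g^k=\nabla_\lambda L(\lambda^k,\mu^k),\qquad\mathbf c^k=G\lambda^k-\mathbf e.$$

The *projected gradient* $\mathbf r^k$ has the entries $\min\{g_i^k,0\}$ where a bound is active, and $g_i^k$ elsewhere. We measure both residuals by

$$\xi_k=\big(\varrho\|\mathbf c^k\|^2+\|\mathbf r^k\|^2\big)^{1/2}.$$

**Algorithm 1** (SMALBE-M) Given $\varrho,\eta,M_0>0$, $\beta\in(0,1)$, and $\mu^0$, repeat for $k=0,1,\dots$

*Step 1.* By any method, find $\lambda^k$ with $\lambda_I^k\ge0$ and
$$\|\mathbf r^k\|\le\min\{M_k\|\mathbf c^k\|,\eta\}.\tag{4.1}$$

*Step 2.* Set
$$\mu^{k+1}=\mu^k+\varrho\,\mathbf c^k.\tag{4.2}$$

*Step 3.* Set $M_{k+1}=M_k$ if $k=0$ or
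$$L_k\ge L_{k-1}+\tfrac\varrho2\|\mathbf c^k\|^2,\tag{4.3}$$
and set $M_{k+1}=\beta M_k$ otherwise.

Formula (4.2) is the standard update, which is misprinted in [10, (9.2)]. **Throughout the paper** we assume, for a fixed $C_0$, that

$$\mu^0=0,\qquad\|F\|\le C_0\varrho,\qquad M_0^2\le C_0\varrho,\qquad\eta\le C_0.\tag{4.4}$$

By Lemma 1, this implies $\varrho\ge1/(8C_0)$.

We speak of the *standard regime* if also $\varrho\le C_0$ and $\eta\le\|\mathbf b\|$. It covers [10, Theorem 3], where $mH_c/h$ is bounded, $\varrho\approx\|F\|$, $M_0$ is fixed, and $\eta\le\|\mathbf b\|$. Indeed, $\varrho$ is then bounded by [10, Theorem 2], and $\|\mathbf b\|$ by Lemma 2. The stopping test [10, (10.7)] is

$$\|\mathbf r^k\|\le\varepsilon\|\mathbf b\|\quad\text{and}\quad\|\mathbf c^k\|\le\varepsilon\|\mathbf b\|.\tag{4.5}$$

### 4.2 Displacements generated by the outer loop

Put

$$u^k=K^+\big(\mathbf f-B^T(\lambda^k-G^T\mathbf c^k)\big)+R\alpha^k,\qquad w^k=u^k+B^T\mathbf r^k.$$

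The vector $\alpha^k$ is determined by $GBu^k=-\mu^{k+1}$, since $GBR$ is invertible.

**Lemma 3** *We have $w^k\in\mathcal K_h$ and*

$$GBw^k=G\mathbf r^k-\mu^{k+1}.\tag{4.6}$$

*If $v\in\mathcal K_h$ and $y=w^k-v$, then*

$$a(w^k,y)-\ell(y)\le(\mathbf c^k)^TGBy+3\|\mathbf r^k\|\,|y|_a.\tag{4.7}$$

*Proof* Since $PBR=0$, we have $\mathbf g^k=-PBu^k+G^T\mu^{k+1}=-Bu^k$. Hence $Bw^k=\mathbf r^k-\mathbf g^k$, which gives (4.6). By the definition of $\mathbf r^k$, this vector is nonpositive and is supported on the active bounds. Thus $w^k\in\mathcal K_h$ and $(\lambda^k)^TBy=-(\lambda^k)^TBv\ge0$.

The vector $\lambda^k-G^T\mathbf c^k$ satisfies the equilibrium condition, so

$$Ku^k-\mathbf f=-B^T\lambda^k+B^TG^T\mathbf c^k.$$

Multiply by $y$ and use $|w^k-u^k|_a\le3\|\mathbf r^k\|$. □

We state the results for the admissible displacements $w^k$. The usual reconstruction [10, (5.6)] is close to $w^k$ however the constants on the clusters are chosen. Indeed, for every $\alpha$,

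$$|K^+(\mathbf f-B^T\lambda^k)+R\alpha-w^k|_a\le\|F\|^{1/2}\|\mathbf c^k\|+3\|\mathbf r^k\|\le C\xi_k.\tag{4.8}$$

### 4.3 The sum of the residuals

The next lemma is a version of Dostál's basic estimate [5]. We include a proof because we need constants that are uniform in $\varrho$.

**Lemma 4** *We have $\sum_k\xi_k^2\le C(\Delta+\eta^2)$, where $C$ depends only on $C_0$ and $\beta$. In particular, $\sum_k\xi_k^2$ is uniformly bounded.*

*Proof* Put $C_1=4+2/\varrho$ and $\mathbf d=\lambda^{k+1}-\lambda^k$. Taylor's formula and (4.2) give

$$L_{k+1}-L_k=(\mathbf g^k)^T\mathbf d+\tfrac12\mathbf d^TPFP\mathbf d+\tfrac\varrho2\big(\|\mathbf c^k\|^2+\|\mathbf c^{k+1}\|^2\big).$$

Since $\lambda_I^{k+1}\ge0$,

$$(\mathbf g^k)^T\mathbf d\ge(\mathbf r^k)^T\mathbf d\ge-\|\mathbf r^k\|\big(\|P\mathbf d\|+\|\mathbf c^k\|+\|\mathbf c^{k+1}\|\big).$$

By (3.4) and Young's inequality,

$$L_{k+1}-L_k\ge\tfrac\varrho4\big(\|\mathbf c^k\|^2+\|\mathbf c^{k+1}\|^2\big)-C_1\|\mathbf r^k\|^2.\tag{4.9}$$

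Call $k$ exceptional if $M_k^2>\varrho/(4C_1)$ and (4.3) fails at step $k+1$. For other $k$, either (4.3) or (4.9) with (4.1) gives $L_{k+1}-L_k\ge\frac\varrho4\|\mathbf c^{k+1}\|^2$. For exceptional $k$, the same bound holds with a loss of $C_1\eta^2$. At the $N$th exceptional index we have $M_k\le\beta^{N-2}M_0$, so (4.4) bounds the number of such indices.

Since $\mu^0=0$, we have $L_0\ge\theta(\lambda_b)+\frac\varrho2\|\mathbf c^0\|^2$. Expanding $L(\hat\lambda,\mu^k)=\theta(\hat\lambda)$ about $\lambda^k$ as above gives $L_k\le\theta(\hat\lambda)+C_1\eta^2$. Summation now yields $\sum_k\varrho\|\mathbf c^k\|^2\le C(\Delta+\eta^2)$. Finally, $\|\mathbf r^k\|^2\le C_0\varrho\|\mathbf c^k\|^2$ by (4.1) and (4.4). □

## 5 Output of the stopping test

We first prove an algebraic estimate that does not use the geometry of the problem.

**Proposition 1** *In the standard regime, let $0<\varepsilon\le1$. The first index $k$ that satisfies (4.5) obeys $k+1\le C\varepsilon^{-2}$, and*

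$$|w^k-u_{b,h}|_a^2\le C\big(\varepsilon\|\mathbf b\|+\chi\big)\big(\|\mathbf b\|+\varepsilon^{-2}\chi\big).\tag{5.1}$$

*The constants depend only on $C_0$ and $\beta$.*

*Proof* For $j<k$, the failure of (4.5) gives $\xi_j\ge c\varepsilon\|\mathbf b\|$, while $\sum_{j<k}\xi_j^2\le C\|\mathbf b\|^2$ by Lemmas 2 and 4. This bounds $k$. Moreover, $\xi_k\le C\varepsilon\|\mathbf b\|$.

Let $j\le k$ and $y=w^j-u_{b,h}$. The vector $By=Bw^j$ is nonpositive and is supported on $I$. By (3.3), (3.4), and (4.6),

$$\ell(y)-a(u_{b,h},y)=\lambda_b^TBy\le\chi\|By\|\le\chi\big(\|\mu^{j+1}\|+\|\mathbf r^j\|+C|y|_a\big).$$

We add this to (4.7) and use (4.6) and Young's inequality to obtain

$$\tfrac12|y|_a^2+(\mathbf c^j)^T\mu^{j+1}\le\chi\|\mu^{j+1}\|+C(\chi^2+\xi_j^2).\tag{5.2}$$

By (4.2), $\|\mu^{j+1}\|^2-\|\mu^j\|^2\le2\varrho(\mathbf c^j)^T\mu^{j+1}$. Therefore $N=\max_{j\le k+1}\|\mu^j\|$ satisfies

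$$N^2\le C\big((k+1)\chi N+(k+1)\chi^2+\|\mathbf b\|^2\big).$$

It follows that $N\le C(\|\mathbf b\|+\varepsilon^{-2}\chi)$. Now (5.2) with $j=k$ gives (5.1). □

The proof does not use (4.1) at the last index. The last inner loop may therefore be interrupted as soon as (4.5) holds.

**Theorem 1** *In the standard regime, let $h^{1/2}\le\varepsilon\le1$, and let $k$ be the first index that satisfies (4.5). Then*

$$|w^k-u_b|_a^2\le C\Big(\varepsilon+\frac{h^{1/2}}\varepsilon\Big).\tag{5.3}$$

*The same bound holds, in the broken energy seminorm, for $K^+(\mathbf f-B^T\lambda^k)+R\alpha$ with any $\alpha$.*

*Proof* Insert Lemma 2 into (5.1), and use (3.3) and (4.8). □

For a separating load, a small fixed tolerance, and $h\to0$, the error of the output is thus close to $|u_b-\hat u|_a>0$. We next describe what happens if the iterations continue.

## 6 Viscous debonding

### 6.1 Reducing the problem to the contact edge

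For $\varphi\in H^{1/2}(\Gamma)$, let $\mathcal H\varphi\in V$ be the function with gap $\varphi$ that is $a$-orthogonal to $V_0$. Put $s(\varphi,\psi)=a(\mathcal H\varphi,\mathcal H\psi)$. Then $s([v],[v])\le|v|_a^2$ for $v\in V$. By (2.2), $\hat u=u_b+\mathcal H\hat z$, where $\hat z$ minimizes

$$\Phi(\varphi)=\tfrac12s(\varphi,\varphi)-(\sigma,\varphi),\qquad0\le\varphi\in H^{1/2}(\Gamma).$$

We set $\Phi=+\infty$ elsewhere in $L^2(\Gamma)$.

Separation of variables shows that the operator $S$ of the form $s$ has the eigenfunctions $\cos n\pi x_2$, $n\ge0$. The eigenvalues in the coercive and semicoercive variants are, respectively,

$$\frac{n\pi}2\coth n\pi\qquad\text{and}\qquad\frac{n\pi}2\tanh2n\pi,\tag{6.1}$$

with the values $1/2$ and $0$ at $n=0$. Hence the domain of $S$ is $H^1(\Gamma)$. The same expansion shows that $\mathcal H$ maps the domains of $S^{1/2}$ and $S^{3/2}$ boundedly into $H^1$ and $H^2$ on each membrane. By interpolation, it maps $H^1(\Gamma)$ boundedly into $H^{3/2}$.

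By (6.1), $2s(\varphi,\varphi)$ is also the least Dirichlet integral of an extension of $\varphi$ to a single rectangle. This rectangle has width 1 and a fixed opposite side, or width 2 and a free opposite side. Therefore $s(|\varphi|,|\varphi|)\le s(\varphi,\varphi)$, that is,

$$s(\varphi^+,\varphi^-)\le0.\tag{6.2}$$

Testing with the negative part shows that $(I+\gamma S)^{-1}$ preserves nonnegativity for $\gamma>0$.

### 6.2 The flow

We use the following theorem on gradient flows [1, Chapter III]. Let $\Phi$ be proper, convex, and lower semicontinuous on a Hilbert space, and let $\psi\in\partial\Phi(z_0)$. Then there is a unique Lipschitz curve $z$ with $z(0)=z_0$ and $-z'\in\partial\Phi(z)$ for almost every $t>0$. It satisfies $\|z'\|\le\|\psi\|$, and $\Phi(z)$ is locally absolutely continuous with derivative $-\|z'\|^2$.

In our case $-\sigma\in\partial\Phi(0)$. We obtain a curve $z(t)\ge0$ with $z(0)=0$, $\|z'\|_\Gamma\le\|\sigma\|_\Gamma$, and

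$$(z',\varphi-z)+s(z,\varphi-z)\ge(\sigma,\varphi-z)\qquad\text{for all }0\le\varphi\in H^{1/2}(\Gamma).\tag{6.3}$$

We call $U(t)=u_b+\mathcal Hz(t)$ the *debonding flow*. It starts at $u_b$, and wherever the gap is open, the two edges pull on each other with the viscous force $z'$. Problem (6.3) is a parabolic obstacle problem of the kind studied by Caffarelli and Figalli [3]. We need only elementary properties, the first of which is proved by the method of Brezis and Stampacchia [2].

**Lemma 5**

*(i) We have $\|Sz\|_\Gamma\le2\|\sigma\|_\Gamma$. For almost every $t$, the pressure $p=z'+Sz-\sigma$ satisfies $p\ge0$ and $(p,z)=0$. The same holds for $\hat z$ and $\hat p=S\hat z-\sigma$.*

*(ii) Let $\tilde z(t)\ge0$ take values in $H^{1/2}(\Gamma)$ and be Lipschitz in $L^2(\Gamma)$. If $(\tilde z',\psi)+s(\tilde z,\psi)\ge(\sigma,\psi)$ for all $\psi\ge0$ and almost every $t$, then $z\le\tilde z$. In particular, $z\le\hat z$ and $z'\ge0$.*

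*(iii) For almost every $t$, and also with $\hat p$ in place of $p$,*

$$\|\varphi\|_\Gamma\le C\big(s(\varphi,\varphi)^{1/2}+|(p,\varphi)|\big),\qquad\varphi\in H^{1/2}(\Gamma).\tag{6.4}$$

*Proof* (i) Take $\varphi=(I+\gamma S)^{-1}z\ge0$ in (6.3). Since $z-\varphi=\gamma S\varphi$, we get

$$\|S\varphi\|_\Gamma^2\le s(z,S\varphi)\le(\sigma-z',S\varphi).$$

Letting $\gamma\to0$ proves the bound for almost every $t$, and lower semicontinuity extends it to every $t$. The properties of $p$ restate (6.3). The proof for $\hat z$ is the same.

(ii) The function $\psi=(z-\tilde z)^+$ vanishes at $t=0$. It satisfies $0\le\psi\le z$, so $(p,\psi)=0$. By (6.2), $\frac12\frac d{dt}\|\psi\|_\Gamma^2\le-s(z-\tilde z,\psi)\le0$. For the last two claims, take $\tilde z=\hat z$ and $\tilde z=z(\cdot+t_0)$ with $t_0>0$.

(iii) By (6.1), only the mean of $\varphi$ in the semicoercive variant needs a bound. There $S1=0$, and (2.2) gives $(p,1)\ge-(\sigma,1)=-\int_{\Omega^2}f>0$. Since $\|p\|_\Gamma\le C$, the mean is bounded by the right-hand side of (6.4). □

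It follows that $z(t)$ is bounded in $H^1(\Gamma)$ and $U(t)$ is bounded in $H^{3/2}$ on each membrane. Hence $U$ is continuous in the energy seminorm. Its nodal interpolant $I_hU$ lies in $\mathcal K_h$. The interpolation estimate $|v-I_hv|_{H^1}\le Ch^{1/2}\|v\|_{H^{3/2}}$ [13] and its one-dimensional counterpart give

$$|U-I_hU|_a\le Ch^{1/2},\qquad\|z-I_hz\|_\Gamma\le Ch.\tag{6.5}$$

These bounds also hold for $\hat u$ and $\hat z$.

### 6.3 The rate of approach to equilibrium

Suppose that the load separates the membranes. Then $O=\{\hat z>0\}$ is nonempty and relatively open in $\Gamma$. We define

$$\nu=\inf\Big\{\frac{s(\varphi,\varphi)}{\|\varphi\|_\Gamma^2}:\ 0\ne\varphi\in H^{1/2}(\Gamma),\ \operatorname{supp}\varphi\subset O\Big\},\qquad D(t)=|U(t)-\hat u|_a.$$

Since $\hat p=0$ on $O$, (6.4) shows that $\nu>0$.

**Proposition 2** *If the load separates the membranes, then $D$ is positive, continuous, and strictly decreasing, and $t^{-1}\ln D(t)\to-\nu$ as $t\to\infty$. Its inverse function $T$ therefore satisfies $T(\delta)\sim\nu^{-1}\ln(1/\delta)$ as $\delta\to0$.*

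*Proof* Put $d=\hat z-z$, so that $0\le d\le\hat z$ and $D^2=s(d,d)$. The functions $(d-\gamma)^+$ are supported in $O$ and tend to $d$ in $H^1(\Gamma)$ as $\gamma\to0+$. Hence $D^2\ge\nu\|d\|_\Gamma^2$.

Since $(\hat p,d)=0$, we have $D^2=2(\Phi(z)-\Phi(\hat z))$, so $(D^2)'=-2\|z'\|_\Gamma^2$. Testing $Sd=z'+\hat p-p$ with $d$ gives $D^2\le(z',d)\le\nu^{-1/2}\|z'\|_\Gamma D$. Thus

$$(D^2)'\le-2\nu D^2.\tag{6.6}$$

For the lower bound, let $A\subset O$ be the support of a function admitted in the definition of $\nu$. Let $\nu_A$ be the least Rayleigh quotient among the functions that vanish outside $A$. It is attained, by compactness, and (6.2) allows us to choose a minimizer $\varphi\ge0$. We claim that

$$s(\varphi,\psi)\le\nu_A(\varphi,\psi)\qquad\text{for all }0\le\psi\in H^{1/2}(\Gamma).\tag{6.7}$$

Put $\psi_\gamma=(\psi-\varphi/\gamma)^+$. The function $\psi-\psi_\gamma$ vanishes outside $A$, so

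$$s(\varphi,\psi-\psi_\gamma)=\nu_A(\varphi,\psi-\psi_\gamma)\le\nu_A(\varphi,\psi).$$

By (6.2), $s(\varphi,\psi_\gamma)\le\gamma\,s(\psi-\psi_\gamma,\psi_\gamma)\le\gamma\,s(\psi,\psi)/4$. Letting $\gamma\to0$ proves (6.7).

Since $(I+S)^{-1}$ preserves nonnegativity, (6.7) gives $\varphi\le(1+\nu_A)(I+S)^{-1}\varphi$. The right-hand side belongs to $H^1(\Gamma)$, so $\varphi$ is bounded. Hence $\tilde z=\hat z-\gamma e^{-\nu_At}\varphi$ is nonnegative for a small $\gamma>0$. By (6.7), it satisfies the hypothesis of Lemma 5(ii). Therefore

$$D(t)\ge\nu^{1/2}\gamma\|\varphi\|_\Gamma\,e^{-\nu_At}.$$

The number $\nu_A$ can be chosen arbitrarily close to $\nu$. Together with (6.6), this proves all the claims. □

## 7 Scaling limit of the outer loop

### 7.1 The time step

We define

$$\omega^2=\frac{2hH_s}{H_s+h},\qquad\tau=\varrho\,\omega^2.\tag{7.1}$$

Then $h\le\omega^2\le2h$. By (4.4), $h\le C\tau$, and Lemma 1 gives

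$$\omega\|PBv\|\le C\tau^{1/2}|v|_a.\tag{7.2}$$

Cut each subdomain edge on $\Gamma$ into $H_s/h+1$ closed pieces of length $\omega^2/2$. The $j$th piece contains the $j$th node of that edge. Let $\Gamma_i$ be the piece of node $i$, or the union of its two pieces if the node is a common end of two edges.

For $\varphi\in H^1(\Gamma)$, let $\overline\varphi$ be the step function that equals on $\Gamma_i$ the value of $\varphi$ at node $i$. Then $\|\varphi-\overline\varphi\|_\Gamma\le2h|\varphi|_{H^1}$. For $y\in V_h$, the squared differences of $[y]$ at neighboring nodes sum to at most $C|y|_a^2$. Consequently,

$$\|z-\overline z\|_\Gamma\le Ch,\qquad\|[y]-\overline{[y]}\|_\Gamma\le Ch^{1/2}|y|_a\quad(y\in V_h).\tag{7.3}$$

Define $J$ from $L^2(\Gamma)$ to the space of multipliers by $(J\varphi)_i=|\Gamma_i|^{-1/2}\int_{\Gamma_i}\varphi$ for $i\in I$, and $(J\varphi)_E=0$. Then $\|J\varphi\|\le\|\varphi\|_\Gamma$. From this definition and the form of the rows of $B_I$,

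$$(J\varphi)^TJ\overline\psi=(\varphi,\overline\psi),\qquad\omega By=-J\overline{[y]}\quad(y\in V_h).\tag{7.4}$$

Relations (7.2)–(7.4) say that $\omega\|GBy\|$ and $\|[y]\|_\Gamma$ differ by at most $C\tau^{1/2}|y|_a$ on $V_h$. This is the origin of the viscosity.

### 7.2 Comparing the iterates with the flow

**Lemma 6** *For every $k$ and almost every $t$, the quantities $y=w^k-I_hU(t)$ and $X=|(p,[y])|$ satisfy*

$$\tfrac34|y|_a^2+X\le(\mathbf c^k)^TGBy+(z',[y])+C(h+\|\mathbf r^k\|^2),\tag{7.5}$$

$$\omega\|By\|\le C(|y|_a+X).\tag{7.6}$$

*The same holds with $\hat u,\hat p,0$ in place of $U(t),p,z'$.*

*Proof* By (2.2), $a(U,y)-\ell(y)=(p-z',[y])$. Subtracting this from (4.7), we get

$$a(w^k-U,y)+(p,[y])\le(\mathbf c^k)^TGBy+(z',[y])+3\|\mathbf r^k\|\,|y|_a.$$

By (6.5), the first term is at least $|y|_a^2-Ch^{1/2}|y|_a$. Next, $(p,[w^k])\ge0$ and $0\le(p,I_hz)=(p,I_hz-z)\le Ch$, so $(p,[y])\ge X-Ch$. Young's inequality gives (7.5).

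Since $\omega\|By\|=\|\overline{[y]}\|_\Gamma$, the bound (7.6) follows from (7.3) and (6.4). □

**Theorem 2** *Assume (4.4) and $\tau\le1$. Then every run of Algorithm 1 satisfies $\sum_k\xi_k^2\le C$ and, for all $k\ge0$,*

$$\|[w^k]-z(k\tau)\|_\Gamma\le C\tau^{1/2},\qquad|w^k-U(k\tau)|_a^2\le C(\tau^{1/2}+\xi_k).\tag{7.7}$$

*The constants do not depend on $k$, $h$, $H_s$, $m$, $\varrho$, or the inner solver.*

*Proof* The first claim is Lemma 4. In particular, $\xi_k\le C$.

Let $\mu(t)$ be the piecewise linear function with $\mu(k\tau)=\mu^k$, and put

$$\zeta(t)=\omega\mu(t)-GJz(t),\qquad\text{so that}\quad\zeta(0)=0.$$

In what follows, $t\in(k\tau,(k+1)\tau)$ lies outside a null set, and $y,X$ are as in Lemma 6. By (4.2) and (7.1),

$$\zeta'=\omega^{-1}\mathbf c^k-GJz',\qquad\|\zeta'\|\le\tau^{-1/2}\xi_k+C.\tag{7.8}$$

By (4.6) and (7.4),

$$\omega GBy+\zeta=\omega\big(\mu(t)-\mu^{k+1}\big)+\omega G\mathbf r^k+GJ(\overline z-z).$$

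Since $\omega\varrho\|\mathbf c^k\|\le\tau^{1/2}\xi_k$ and $\omega\le C\tau^{1/2}$, it follows that

$$\|\omega GBy+\zeta\|\le C(\tau^{1/2}\xi_k+\tau).\tag{7.9}$$

We now rewrite the right-hand side of (7.5). By (7.4),

$$(z',\overline{[y]})=-\omega(GJz')^TGBy-\omega(Jz')^TPBy.$$

Using first (7.2) and (7.3), and then (7.8) and (7.9), we obtain

$$\begin{aligned}(\mathbf c^k)^TGBy+(z',[y])&\le\omega(\zeta')^TGBy+C\tau^{1/2}|y|_a\\&\le-(\zeta')^T\zeta+C(\xi_k^2+\tau)+\tfrac14|y|_a^2.\end{aligned}$$

Thus (7.5) becomes

$$\frac12\frac d{dt}\|\zeta\|^2+\frac12|y|_a^2+X\le C_2(\xi_k^2+\tau).\tag{7.10}$$

By (7.6) and (7.9), $\|\zeta\|\le C(|y|_a+X+\tau^{1/2})$. Since $\tau\le1$, there is therefore a constant $C_3$ such that $\|\zeta\|>C_3\tau^{1/2}$ implies $\frac12|y|_a^2+X\ge C_2\tau$. At such times, (7.10) gives $\frac d{dt}\|\zeta\|^2\le2C_2\xi_k^2$. Integrating from the last time at which $\|\zeta\|\le C_3\tau^{1/2}$, we find

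$$\|\zeta(t)\|^2\le C_3^2\tau+2C_2\tau\sum_j\xi_j^2\le C\tau\qquad\text{for all }t\ge0.\tag{7.11}$$

We insert (7.8) and (7.11) into (7.10) and get

$$|y|_a^2\le2\|\zeta'\|\,\|\zeta\|+C(\xi_k^2+\tau)\le C(\xi_k+\tau^{1/2}).$$

In particular, $|y|_a\le C$. Then (7.2)–(7.4), (7.9), and (7.11) give

$$\|[y]\|_\Gamma\le\omega\|GBy\|+\omega\|PBy\|+Ch^{1/2}\le C\tau^{1/2}.$$

By (6.5), the last two estimates also hold with $w^k-U(t)$ in place of $y$. We let $t\to k\tau$ and use the continuity of $U$ and $z$. □

## 8 Number of outer iterations

Let the algorithm run without a stopping test. Let $k_\delta$ be the first index with $|w^k-\hat u|_a\le\delta$, and put $k_\delta=\infty$ if there is none.

**Theorem 3** *Suppose that the load separates the membranes, and fix $0<\delta<|u_b-\hat u|_a$. For any sequence of discretizations and runs that satisfy (4.4) and $\varrho h\to0$,*

$$k_\delta=\big(T(\delta)+o(1)\big)\,\frac{H_s+h}{2\varrho hH_s}.\tag{8.1}$$

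*The number $T(\delta)>0$ depends only on the continuous problem, and $T(\delta)\sim\nu^{-1}\ln(1/\delta)$ as $\delta\to0$. If $\varrho$ and $H_c/h$ are bounded, then $k_\delta$ has the exact order of the square root of the number of clusters.*

*Proof* At $t=k\tau$, Lemma 5(i) and Theorem 2 give

$$|a(w^k-U,U-\hat u)|=\big|\big([w^k]-z,\,S(z-\hat z)\big)\big|\le C\tau^{1/2}.$$

Expanding the square, we obtain

$$D(k\tau)^2-C\tau^{1/2}\le|w^k-\hat u|_a^2\le D(k\tau)^2+C(\tau^{1/2}+\xi_k).\tag{8.2}$$

Fix $0<\gamma<T(\delta)$. By Proposition 2, $D(T(\delta)-\gamma)>\delta>D(T(\delta)+\gamma)$. For small $\tau$, the left inequality in (8.2) therefore excludes $\tau k_\delta\le T(\delta)-\gamma$.

For small $\tau$, the interval $[T(\delta)+\gamma,T(\delta)+2\gamma]$ contains at least $\gamma/(2\tau)$ of the points $k\tau$. One of them has $\xi_k^2\le C\tau/\gamma$. The right inequality in (8.2) then gives $\tau k_\delta\le T(\delta)+2\gamma$ for small $\tau$. Thus $\tau k_\delta\to T(\delta)$, which is (8.1).

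If $\varrho$ and $H_c/h$ are bounded, then $\tau$ is comparable with $H_c$, and there are $2/H_c^2$ clusters. □

A larger penalty shortens the outer loop, but the conditioning of the inner problems deteriorates in proportion.

**Corollary 1** *Let the load and $\delta$ be as in Theorem 3. There is $c_\delta>0$ such that every run satisfying (4.4) on a discretization with $H_s/h\ge3$ obeys*

$$(k_\delta+1)\,\kappa(\mathbf H_\varrho)\ge c_\delta/h,$$

*where $\kappa$ is the spectral condition number.*

*Proof* Let $\lambda$ have the entries $1$ and $-1$ at two neighboring nodes inside one subdomain edge on $\Gamma$, and zeros elsewhere. Then $G\lambda=0$ and $\lambda^TBv\le C|v|_a$ for all $v$. Taking $v=K^+B^T\lambda$ gives $\lambda^TF\lambda\le C$. Since $\varrho$ is an eigenvalue of $\mathbf H_\varrho$, we get $\kappa(\mathbf H_\varrho)\ge c\varrho\ge c\tau/(2h)$.

By Theorem 3, there is $\tau_0>0$ such that $\tau k_\delta\ge T(\delta)/2$ whenever $\tau\le\tau_0$. Hence $\tau(k_\delta+1)\ge\min\{\tau_0,T(\delta)/2\}$ in all cases. □

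Lemma 6 also yields a reliable stopping test.

**Proposition 3** *There is $c_0>0$ such that $\|\mathbf c^k\|\le c_0h^{1/2}$ implies*

$$|w^k-\hat u|_a\le C\big(h^{1/2}+\|\mathbf r^k\|+h^{-1/2}\|\mathbf c^k\|\big).\tag{8.3}$$

*Proof* Apply Lemma 6 to $\hat u$. By (7.6), $(\mathbf c^k)^TGBy\le Ch^{-1/2}\|\mathbf c^k\|(|y|_a+X)$. If $c_0$ is small, the term with $X$ is absorbed by the left-hand side of (7.5). Young's inequality and (6.5) give (8.3). □

**Corollary 2** *In the standard regime, let $h\to0$ and $\varepsilon\to0$, and stop at the first index $k$ that satisfies (4.5). Then, in the energy seminorm,*

$$w^k\to\hat u\quad\text{if }\ \varepsilon h^{-1/2}\to0,\qquad\qquad w^k\to u_b\quad\text{if }\ \varepsilon h^{-1/2}\to\infty.$$

*Proof* The first limit follows from Proposition 3 and $\|\mathbf b\|\le C$. The second follows from Theorem 1. □

## 9 Examples

Suppose that $f=\sum_nf_n^i\cos n\pi x_2$ on $\Omega^i$, with constants $f_n^i$. Separation of variables gives $\sigma=\sum_n\sigma_n\cos n\pi x_2$. In the coercive and semicoercive variants, respectively,

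$$\sigma_n=(f_n^2-f_n^1)\frac{\tanh(n\pi/2)}{2n\pi},\qquad\sigma_n=\Big(f_n^2-f_n^1+\frac{f_n^1}{\cosh n\pi}\Big)\frac{\tanh2n\pi}{2n\pi},\tag{9.1}$$

with the limiting values at $n=0$.

### 9.1 An explicit flow

In the coercive variant, let $f=-1$ on $\Omega^1$ and $f=1$ on $\Omega^2$. Then $\sigma=\nu=1/2$, and

$$z(t)=1-e^{-t/2},\qquad D(t)^2=\tfrac12e^{-t},\qquad T(\delta)=\ln\frac1{2\delta^2}.$$

Here $|\hat u|_a^2=2/3$. In the second case of Corollary 2, the relative residuals tend to zero while the relative energy error tends to $\sqrt3/2$.

### 9.2 The benchmark load

The load of [10] equals $-1$ on $(0,1)\times[3/4,1)$, $-3$ on $(1,2)\times[0,1/4)$, and zero elsewhere. In the coercive variant, (9.1) gives

$$(\sigma,1-\cos\pi x_2)=\frac{\sqrt2}{\pi^2}\tanh\frac\pi2-\frac18>0.006.$$

This load therefore separates the membranes, and Theorem 3 applies.

In the semicoercive variant, $\sigma_0=-3/4$ and $|\sigma_n|\le4/(n\pi)^2$ for $n\ge1$. Hence $\sigma\le-1/12$, and the membranes stay in full contact. They separate if the values $-1$ and $-3$ are interchanged. Indeed, $\sigma_0$ is then $-1/4$, the terms with $1\le n\le4$ contribute more than $0.35$ at $x_2=1$, and the remaining terms contribute less than $0.09$ in modulus.

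The runs quoted in Section 1 concern the semicoercive variant, for which the load as printed in [10] does not satisfy the hypothesis of Theorem 3. Their growth has the form predicted by (8.1), but we regard them only as the motivation for our question.

## 10 Comments and conclusions

For the two-membrane problems, we have identified the limit of the outer loop of SMALBE-M under assumption (4.4). The zero initial multiplier represents bonded membranes, and each update advances their separation by a time of order $\varrho h$. For a separating load and a bounded penalty, the loop needs an order of $1/h$ steps to reach a fixed small energy error. Its residuals become small much earlier, because the tensile forces that hold the gap closed have Euclidean norm $O(h^{1/2})$. Weighting the feasibility residual by $h^{-1/2}$, as in (8.3), makes the stopping test reliable.

The lower bounds concern the update (4.2) with a constant penalty and a zero start. They do not cover warm starts, adaptive orthogonalization [12], or methods with a coarse contact problem, such as FETI-C [14]. The results are asymptotic, and we do not claim that any run reported in [10] stopped prematurely.

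Proposition 1 uses only (3.1), the algebraic form of the dual problem, and the bounds of the standard regime. It therefore applies to other FETI problems of that form, including those of elasticity with no initial gap, once $\chi$ and $\|\mathbf b\|$ have been estimated. The scaling limit also uses the order property (6.2), and its extension to elasticity remains open.
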